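# ON FIXED POINTS OF GRADIENT OPERATORS: THE CRITICAL DIMENSION IS TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Q$ be the gradient of a potential $\varphi$ on a separable Hilbert space of infinite dimension, where $\varphi(x)\le\rho\|x\|^2/2$ and $\rho<1$. Prompted by a fixed point corollary of Goldstein [1], we ask for how many $y$ the equation $x=Q(x)+y$ is solvable. We show that these $y$ always meet a generic translate of any given plane in a set of Hausdorff dimension 2. This is best possible. For every $\rho\in(0,1)$ there is a convex $\varphi$, with $Q$ of Lipschitz constant arbitrarily near 1, for which they meet no finite-dimensional subspace in a set of larger dimension. For this $Q$ the equation is almost surely unsolvable under every nondegenerate Gaussian distribution of $y$.

---

Throughout, $H$ is a real separable Hilbert space of infinite dimension with inner product $[\cdot,\cdot]$. Call $Q$ *admissible* if $Q=\nabla\varphi$, where $\varphi$ is Fréchet differentiable and $\varphi(x)\le\rho\|x\|^2/2$ on $H$ for some $\rho<1$. No value is prescribed for $\varphi(0)$. Set

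$$f(x)=\tfrac12\|x\|^2-\varphi(x),\qquad f_y(x)=f(x)-[y,x],\qquad g(y)=-\inf f_y ,$$

$$R=\{y\in H:\ x=Q(x)+y\text{ has a solution}\}=\nabla f(H).$$

A statement holds for *generic* $y$ if it holds on a dense $G_\delta$ subset of $H$. By $\dim$ we mean Hausdorff dimension.

The Corollary of [1], with its growth condition read as in its proof, asserts that an admissible $Q$ has a fixed point when $Q$ is uniformly continuous and $\varphi$ is convex. These hypotheses pass from $Q$ to $Q+y$ on raising $\rho$ slightly and subtracting a constant from the potential. The assertion therefore amounts to $R=H$. Its proof treats $f$ as convex. That is justified when $Q$ has Lipschitz constant 1, but not in general, and in infinite dimensions a nonconvex functional may lack the expected critical points [2]. We ask how much of $H$ must remain in $R$.

The set $R$ contains every point at which the convex functional $g$ is Fréchet differentiable. Hence it contains a generic $y$ [3], its complement is $\sigma$-porous [4], and it contains almost every point of a generic two-dimensional $C^1$ surface in $H$ [5]. Those surfaces are free to bend in infinitely many directions. Porosity gives no such result for flat families, since the complement of a $\sigma$-porous set can be null on every line [6]. Our first theorem treats flat families. It does not require $\varphi$ to be convex.

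**Theorem 1.** Let $Q$ be admissible and let $V$ be a finite-dimensional subspace of $H$. Then:

(a) Let $\mu$ be a finite Borel measure on $V$ with compact support, such that $\mu(B(v,r))/r^2\to\infty$ as $r\to0$ for $\mu$-almost every $v$. For generic $y$ and $\mu$-almost every $v$, each minimizing sequence of $f_{y+v}$ converges to a fixed point of $Q+y+v$.

(b) If $V$ is a line, then for generic $y$ the set $R$ contains almost all of $y+V$. If $V$ is a plane, then $\dim(R\cap(y+V))=2$ for generic $y$.

**Proof.** (a) The functional $g$ is convex and $-f(0)\le g(y)\le\|y\|^2/(2-2\rho)$. It is therefore Lipschitz on bounded sets. Set

$$\Delta(y,w)=g(y+w)+g(y-w)-2g(y).$$

This is nonnegative, and is even and convex in $w$. For $\epsilon>0$ let $Z_\epsilon$ be the closed set of those $y$ for which $\sup_{\|w\|=s}\Delta(y,w)\ge\epsilon s$ for every $s>0$.

If $f_y(x)$ and $f_y(x')$ are within $\tau$ of $\inf f_y$, then $\Delta(y,w)\ge[w,x-x']-2\tau$. For $y\notin Z_\epsilon$ this gives $\|x-x'\|\le\epsilon+2\tau/s$, with $s$ depending only on $y$ and $\epsilon$. Thus if $y$ lies in no $Z_\epsilon$, every minimizing sequence of $f_y$ is Cauchy. Its limit minimizes $f_y$ and so solves $x=Q(x)+y$.

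By Fatou's lemma the set

$$Y_\epsilon=\{y:\ \mu\{v:\ y+v\in Z_\epsilon\}\ge\epsilon\}$$

is closed. By Baire's theorem it suffices to show that it has no interior.

Suppose $Y_\epsilon$ contains a closed ball with center $y_0$. We use Stegall's principle [7]: a bounded continuous functional on a closed ball of $H$ attains its minimum after the addition of a suitable linear functional of arbitrarily small norm. Apply it to

$$K\|y-y_0\|^2-\int g(y+v)\,d\mu(v).$$

The integral is Lipschitz on the ball, so for large $K$ the minimizing point $y$ is interior. Taking second differences at $y$, we obtain

$$\int\Delta(y+v,w)\,d\mu(v)\le2K\|w\|^2\quad\text{for all small }w\in H.\tag{1}$$

Let $b_1,\dots,b_N$ be an orthonormal basis of $V$, and let $r$ be small. Each $w\in V$ with $\|w\|\le r$ is a convex combination of the points $\pm\sqrt N\,rb_i$. Hence $\Delta(y+v,w)\le\sum_i\Delta(y+v,\sqrt N\,rb_i)$. Put $A=6KN^2/\epsilon$. By (1) and Chebyshev's inequality,

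$$\Delta(y+v,w)\le Ar^2\quad\text{for all }w\in V,\ \|w\|\le r,\tag{2}$$

except for a set of $v$ of measure at most $\epsilon/3$. Given $M$, we may take $r$ so small that also $\mu(B(v,r))\ge Mr^2$, except on a set of measure at most $\epsilon/3$. Since $y\in Y_\epsilon$, some $v$ outside both exceptional sets has $z=y+v\in Z_\epsilon$.

Choose $e\in H$ with $\|e\|=4Ar^2/\epsilon$ and $\Delta(z,e)\ge2Ar^2$. By convexity, $2g(z\pm e)\le g(z+w\pm2e)+g(z-w)$. Adding these two inequalities and using (2), we find

$$\Delta(z+w,2e)\ge2\Delta(z,e)-2\Delta(z,w)\ge2Ar^2\qquad(w\in V,\ \|w\|\le r).$$

Now (1), applied to $2e$, gives $2AMr^4\le128KA^2r^4/\epsilon^2$. This is false for large $M$.

(b) For a line, apply (a) to Lebesgue measure on each of a sequence of segments exhausting $V$. For a plane and each rational $k\in(0,2)$, apply (a) to a self-similar Cantor measure for which $\mu(B(v,r))$ is comparable to $r^k$ on the support. A set of full measure then has dimension at least $k$. Intersect the countably many dense $G_\delta$ sets so obtained. Q.E.D.

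**Remarks**

1. If $Q$ is admissible and has Lipschitz constant 1, then each $f_y$ is convex, continuous and coercive. Thus $R=H$.

2. If $Q$ is admissible and continuously differentiable, a standard argument shows that $R$ contains a dense open set. Fix $y_0$ and a small $c>0$. Part (a), for a point mass and the operator $Q+cI$, gives $y$ within $c$ of $y_0$ such that $f_y(x)-c\|x\|^2/2$ has a minimizer $x$. These minimizers stay bounded as $c\to0$. Since $I-Q'(x)\ge cI$, the inverse function theorem shows that $\nabla f(x)=y+cx$ is interior to $R$.

We turn to the opposite estimate. The closest earlier results known to us are the following two. Matoušek and Matoušková [8] constructed an equivalent norm on $H$ whose points of Fréchet differentiability are null for every nondegenerate Gaussian measure. A result of that kind bears on the minimizers of $f_y$, but does not exclude its other critical points. Azagra and Jiménez-Sevilla [9] dealt with all critical points. They constructed a nonzero Lipschitz $C^1$ functional of bounded support whose gradients generate a cone with empty interior.

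The next theorem deals with all critical points, keeps the gradient Lipschitz, and attains the dimension in Theorem 1. By the remarks above, its Lipschitz constant cannot be lowered to 1, and its operator cannot be made continuously differentiable.

**Theorem 2.** Let $0<\rho<1$ and $\nu>0$. There is a convex potential $\varphi\le\rho\|x\|^2/2$ whose gradient $Q$ has Lipschitz constant at most $1+\nu$ and satisfies $\|Q(x)-\rho x\|\le\nu$ on $H$, and for which

$$\dim(R\cap E)\le2\quad\text{for every finite-dimensional subspace }E\subset H.$$

The plan is to label coordinates of $H$ by points, and to force each $y\in R$ to have unusually large coordinates among those whose labels lie near $y$. Lemma 1 does the forcing. Lemma 2 limits how often such coordinates can occur in a finite-dimensional subspace. For $z\in\ell_2$ we write $T_l(z)=\sum_{i\ge l}z_i^2$. A quotient with numerator zero is read as zero.

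**Lemma 1.** For each $\delta\in(0,1)$ there is $c_0>0$ with the following property. Given an integer $d\ge1$ and numbers $\kappa,r\in(0,1]$, there are points $p_1,p_2,\dots\in\mathbb R^d$ and a $C^1$ functional $h(u,z)$ on $\mathbb R^d\times\ell_2$ such that:

(a) The quantities $|h|$, $\|h_u\|$, $\|h_z\|$ are at most $\kappa$, and

$$\begin{aligned}\|h_u(u,z)-h_u(u',z')\|&\le\kappa\|u-u'\|+\kappa\|z-z'\|,\\ \|h_z(u,z)-h_z(u',z')\|&\le\kappa\|u-u'\|+(1+18\delta)\|z-z'\|.\end{aligned}$$

(b) Let $u\in[-d,d]^d$ differ from every $p_l$, and let $v=z-h_z(u,z)$ for some $z$. Then for $0<\gamma<1$ and $s=4-2\gamma$,

$$\sum_l\frac{v_l^2}{\min\{1,T_l(v)\}^{\gamma}\,\|u-p_l\|^{s}}\ \ge\ c_0\,\kappa^2r^{2-s}.\tag{3}$$

**Proof.** For $n=1,2,\dots$ in turn, list the points of $2^{-n}\mathbb Z^d\cap[-d,d]^d$. This gives the sequence $p_l$. Let $n(l)$ be the level at which the index $l$ occurs. Put $a=1+\delta$ and

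$$A_l(u)=(a-4^{-n(l)})\,\bigl(1-\|u-p_l\|^2/r^2\bigr)_+^3 .$$

Choose a smooth, convex, nonincreasing function $W_1$ on $[0,\infty)$ with

$$W_1(0)=1,\qquad W_1=0\text{ on }[1,\infty),\qquad t|W_1'(t)|\le\delta .$$

For $-W_1'$ one may take a suitable multiple of $\chi(t)/(t+t_0)$, where $\chi$ is a nonincreasing cutoff and $t_0$ is small. Let $\epsilon=\kappa r/C_1$, where $C_1\ge1$ is an absolute constant fixed below. Set $W(t)=W_1(t/\epsilon^2)$ and $\Omega(t)=\int_0^tW$. Writing $T_l$ for $T_l(z)$, define

$$h^{(1)}(u,z)=\tfrac12\sum_lA_l(u)\Bigl(\Omega\bigl(T_{l+1}+(z_l)_+^2\bigr)-\Omega(T_{l+1})\Bigr).$$

Let $\theta:\mathbb R^d\to[0,1]$ be smooth, supported in $(-1,1)^d$, and equal to 1 on $[-\frac12,\frac12]^d$. Let $\psi$ be smooth on $\mathbb R$, with $\psi'>0$ on $(-1,1)$, $\psi'=0$ elsewhere, and $|\psi|,|\psi'|,|\psi''|\le\delta$. For a small $b>0$ put $\sigma_l=b\,2^{-n(l)}n(l)^{-2}$ and

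$$h^{(2)}(u,z)=\sum_l\sigma_l^2\,\theta\bigl(2^{n(l)}(u-p_l)\bigr)\,\psi(z_l/\sigma_l).$$

We take $h=h^{(1)}+h^{(2)}$.

(a) First restrict $z$ to $\mathbb R^N$. There $h^{(1)}$ is $C^1$, and it is $C^2$ on each closed orthant. Put

$$\alpha_l=\begin{cases}A_l(u)&\text{if }z_l>0,\\0&\text{otherwise,}\end{cases}\qquad \omega_l=W(T_{l+1})-W(T_l)\ge0 .$$

On an open orthant, $h^{(1)}=\frac12\sum\alpha_l(\Omega(T_l)-\Omega(T_{l+1}))$. Hence

$$\frac{\partial h^{(1)}}{\partial z_l}=z_l\Phi_l,\qquad\Phi_l=\alpha_lW(T_l)-\sum_{i<l}\alpha_i\omega_i.\tag{4}$$

Since $0\le\alpha_i\le a$ and $\sum_{i<l}\omega_i\le W(T_l)$, we have $|\Phi_l|\le aW(T_l)$.

The Hessian in $z$ is $\operatorname{diag}(\Phi_l)+(2z_kz_l\Phi_{kl})$, where $\Phi_{kl}$ is symmetric and, for $k\ge l$,

$$\Phi_{kl}=\alpha_lW'(T_l)+\sum_{i<l}\alpha_i\bigl(W'(T_i)-W'(T_{i+1})\bigr).$$

By convexity of $W$, the first term lies in $[-a|W'(T_l)|,0]$ and the sum lies in $[0,a|W'(T_l)|]$. Therefore $|\Phi_{kl}|\le a\delta/\max(T_k,T_l)$. Given a vector $\zeta$, apply the classical inequality [10, Theorem 341]

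$$\int_0^\infty\!\!\int_0^\infty\frac{\xi(t)\xi(t')}{\max(t,t')}\,dt\,dt'\le4\int_0^\infty\xi^2$$

to the step function equal to $|\zeta_l/z_l|$ on $(T_{l+1},T_l)$. It gives

$$\sum_{k,l}\frac{|z_k\zeta_k|\,|z_l\zeta_l|}{\max(T_k,T_l)}\le4\|\zeta\|^2 .$$

So the Hessian in $z$ has norm at most $a+8a\delta\le1+17\delta$.

A derivative in a unit direction of $u$ replaces each $\alpha_i$ by its derivative. The first and second such derivatives of $\alpha_i$ are at most $C/r$ and $C/r^2$ in absolute value, with $C$ absolute. Moreover $\Omega\le\epsilon^2$ and $\sum z_l^2W(T_l)^2\le\epsilon^2$. It follows that

$$h^{(1)},\quad h^{(1)}_u,\quad h^{(1)}_{uu},\quad h^{(1)}_z,\quad h^{(1)}_{uz}$$

are bounded by absolute multiples of $\epsilon^2$, $\epsilon^2/r$, $\epsilon^2/r^2$, $\epsilon$, $\epsilon/r$ respectively. Fix $C_1$ so that all five bounds are at most $\kappa/2$.

The gradient is continuous across the faces of the orthants, so these estimates give Lipschitz bounds on $\mathbb R^d\times\mathbb R^N$ which do not depend on $N$. By density, $h^{(1)}$ is $C^1$ on $\mathbb R^d\times\ell_2$ with the same bounds. Formula (4) persists because $z_l\Phi_l$ is continuous in $z$.

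At a given $u$, at most $2^d$ terms of each level contribute to $h^{(2)}$. Since $\sigma_l2^{n(l)}=b/n(l)^2$, the five corresponding bounds for $h^{(2)}$ tend to 0 with $b$. Its Hessian in $z$ is diagonal, of norm at most $\delta$. Thus (a) holds for small $b$. For use in (b) we also require

$$2^{d+1}b^2\le c_1\epsilon^2,\qquad\text{where } c_1=\frac{\delta}{4|W_1'(0)|}\le1.\tag{5}$$

(b) By (4) we have $v_l=M_lz_l-F_l$, where

$$M_l=1-\Phi_l,\qquad F_l=\sigma_l\,\theta\bigl(2^{n(l)}(u-p_l)\bigr)\,\psi'(z_l/\sigma_l)\in[0,\sigma_l].$$

Put

$$D_l=a-\alpha_l,\qquad\lambda=-\delta+\sum_i\alpha_i\omega_i,\qquad B_l=\lambda+\sum_{i\ge l}D_i\omega_i .$$

Because $W(T_l)+\sum_{i\ge l}\omega_i=1$, we have

$$M_l=B_l+D_lW(T_l).\tag{6}$$

Assume first that $\lambda<0$. At each level $n$ choose an index $l$ with $\|u-p_l\|_\infty\le2^{-n-1}$. Along these indices $\theta=1$, $A_l(u)\to a$ and $B_l\to\lambda$. If $z_l>0$ and $n$ is large, (6) gives $M_l\le\lambda/2$. If $z_l\le0$, (4) gives $M_l\ge1$. In both cases $M_lz_l\le-c|z_l|$, where $c=\min(1,|\lambda|/2)$. Hence

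$$v_l\le-c|z_l|-\sigma_l\psi'(z_l/\sigma_l)\le-c'\sigma_l,\qquad c'=\inf_t\bigl(c|t|+\psi'(t)\bigr)>0 .$$

The corresponding term of (3) is at least a positive constant times $2^{(s-2)n}n^{-4}$. Since $s>2$, the sum in (3) is infinite.

Assume now that $\lambda\ge0$, so that $\sum\alpha_i\omega_i\ge\delta$. We have $\omega_i\le|W_1'(0)|z_i^2/\epsilon^2$, and $\alpha_i=0$ unless $\|u-p_i\|<r$. Therefore

$$\sum_{\|u-p_i\|<r}z_i^2\ge2c_1\epsilon^2 .$$

If $F_i\ne0$ then $|z_i|<\sigma_i$, and there are at most $2^d$ such indices at each level. By (5),

$$\sum_{i\ge l,\ F_i\ne0}\sigma_i^2\le c_1\epsilon^2\,4^{-n(l)}\quad\text{for every }l.\tag{7}$$

Let $I$ be the set of $l$ with $\|u-p_l\|<r$ and $F_l=0$. It follows that

$$\sum_{l\in I}z_l^2\ge c_1\epsilon^2.\tag{8}$$

We claim that for $l\in I$,

$$30M_l\ge\|u-p_l\|^2/r^2\qquad\text{and}\qquad30M_l\ge\min\{1,T_l(v)\}.\tag{9}$$

If $W(T_l)\le\frac14$, then $M_l\ge1-a/4\ge\frac12$ and both inequalities hold. Let $W(T_l)>\frac14$. By (6), $M_l\ge B_l+D_l/4$, and $B_l\ge0$. The definition of $A_l$ gives

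$$D_l\ge\max\bigl\{4^{-n(l)},\ \|u-p_l\|^2/r^2\bigr\}.$$

This proves the first inequality.

For the second, note that $T_l<\epsilon^2\le1$. Convexity gives $|W'(T_l)|\ge W(T_l)/\epsilon^2\ge\frac14$, and hence $\omega_i\ge z_i^2/4$ for $i\ge l$. For these $i$ we also have $0\le M_i\le3$ and $M_i\le B_l+D_i$. Thus

$$\sum_{i\ge l}M_i^2z_i^2\le3B_lT_l+12\sum_{i\ge l}D_i\omega_i\le15B_l .$$

Together with (7), this gives $T_l(v)\le30B_l+2\cdot4^{-n(l)}\le30M_l$, proving (9).

For $l\in I$ we have $z_l=v_l/M_l$, and (9) yields

$$900M_l^2\ge\min\{1,T_l(v)\}^\gamma\,\bigl(\|u-p_l\|/r\bigr)^{s}.$$

Substitution in (8) gives (3), with $c_0=c_1/(900C_1^2)$. Q.E.D.

**Lemma 2.** Let $E\subset\ell_2$ be a subspace of dimension $N$, let $0<\gamma<1$, and set

$$e_l=\sup\{v_l^2/T_l(v)^\gamma:\ v\in E,\ \|v\|\le1\}.$$

Then $\sum_le_l\le N/(1-\gamma)$.

**Proof.** Let $w_l\in E$ represent the functional $v\mapsto v_l$ on $E$. Define operators on $E$ by $G_l=\sum_{i\ge l}w_i\otimes w_i$. Then $G_1$ is the identity and $T_l(v)=[G_lv,v]$. For $t>0$ and $\|v\|\le1$, the inequalities of Schwarz and Jensen give

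$$v_l^2\le[(G_l+t)^\gamma v,v]\,[(G_l+t)^{-\gamma}w_l,w_l]\le(T_l(v)+t)^\gamma\,[(G_l+t)^{-\gamma}w_l,w_l].$$

The function $\operatorname{tr}G^{1-\gamma}$ is concave on positive definite operators. Its tangent inequality at $G_l+t$ reads

$$(1-\gamma)[(G_l+t)^{-\gamma}w_l,w_l]\le\operatorname{tr}(G_l+t)^{1-\gamma}-\operatorname{tr}(G_{l+1}+t)^{1-\gamma}.$$

Letting $t\to0$, we obtain $(1-\gamma)e_l\le\operatorname{tr}G_l^{1-\gamma}-\operatorname{tr}G_{l+1}^{1-\gamma}$. Now sum over $l$. Q.E.D.

**Proof of Theorem 2.** Put $t=1/\rho-1$. Choose $\delta>0$ with

$$\delta\le\min(\nu,1/18),\qquad 1-19\delta t\ge1/(1+\nu),$$

and put $\eta=\delta/128$.

Write $H=H_0\oplus H_1\oplus\cdots$, each summand a copy of $\ell_2$, and let $z^j$ be the component of $z$ in $H_j$. For $j\ge1$ let $P_j$ be the orthogonal projection on the span of the first $j$ coordinate vectors in each of $H_0,\dots,H_{j-1}$. We identify its range with $\mathbb R^{j^2}$. Note that $P_jy\to y$ for each $y$.

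Let $h_j$ be given by Lemma 1 with $d=j^2$, $\kappa=\eta2^{-j}$ and $r=2^{-j^2}$. Set

$$h(y,z)=\sum_{j\ge1}h_j(P_jy,z^j).$$

This series and the series of gradients converge uniformly. Since the $H_j$ are orthogonal, $h$ satisfies the estimates of Lemma 1(a) on $H\times H$, with $\eta$ in place of $\kappa$.

For $q\in H$ consider the equations

$$y=z-h_z(y,z),\qquad z=q-h_y(y,z).\tag{10}$$

Their right sides define a contraction of ratio at most $7/8$ in the norm $\|y\|+4\|z\|$. Hence there is a unique solution $(y(q),z(q))$, and in this norm it is a 32-Lipschitz function of $q$. Along the solution, $h_y$ is therefore $32\eta$-Lipschitz in $q$, and $z(q)$ is $(1+32\eta)$-Lipschitz. It follows that $q-y(q)=h_y+h_z$ has norm at most $2\eta$ and Lipschitz constant at most

$$64\eta+(1+18\delta)(1+32\eta)\le1+19\delta .$$

Equations (10) say that the partial gradients in $y$ and $z$ of

$$S(q,y,z)=[y,q-z]+\tfrac12\|z\|^2-h(y,z)$$

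vanish. Since $S$ is $C^1$ and the solution is Lipschitz, $f_1(q)=S(q,y(q),z(q))$ is Fréchet differentiable with $\nabla f_1(q)=y(q)$. Furthermore,

$$f_1(q)-\tfrac12\|q\|^2=[y-z,q-z]-\tfrac12\|q-z\|^2-h(y,z)$$

is bounded.

Set $\Psi(q)=\frac12\|q\|^2+tf_1(q)$. Its gradient is $(1+t)q-t(q-y(q))$, so $\Psi$ is strongly convex with modulus $1-19\delta t\ge1/(1+\nu)$. Its convex conjugate $\varphi$ therefore has a $(1+\nu)$-Lipschitz gradient $Q$, which is the inverse of $\nabla\Psi$.

Since $\Psi-\|q\|^2/(2\rho)$ is bounded, so is $\varphi-\rho\|x\|^2/2$. We subtract a constant from $\varphi$ to obtain $\varphi\le\rho\|x\|^2/2$. If $q=Q(x)$, then $x=q+ty(q)$. Consequently

$$\|Q(x)-\rho x\|=(1-\rho)\|q-y(q)\|\le\nu,\qquad R=\{t\,y(q):q\in H\}.$$

It remains to bound the dimension. Suppose $\dim(R\cap E)>2$, where $E$ has dimension $N$. The set $t^{-1}R\cap E$ is analytic, since $R$ is a continuous image of $H$. By Frostman's lemma for analytic sets [11, Appendix B], it has a compact subset carrying a probability measure $\mu$ with $\mu(B(y,r))\le Cr^k$ for some $k>2$ and all $y$ and $r$. Choose $K\ge1$ so that $\|y\|\le K$ on this subset. Fix $s$ with $2<s<\min(k,4)$, and put $\gamma=2-s/2$.

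For large $j$ we have $j^2\ge K$ and $\|P_jy\|\ge\|y\|/2$ on $E$. The images of $\mu$ under these $P_j$ satisfy the same growth bound as $\mu$, with one common constant. In particular they have no atoms. Since $s<k$,

$$\int\|P_jy-p\|^{-s}\,d\mu(y)\le C'$$

for every $p$, with $C'$ independent of $j$ and $p$.

By the first equation of (10), Lemma 1(b) applies to $u=P_jy$ and $v=y^j$ for $\mu$-almost every $y$. Let $e_l$ be the numbers of Lemma 2 for the projection of $E$ on $H_j$. As $\|v\|\le K$, we have $\min\{1,T_l(v)\}\ge T_l(v/K)$, and so

$$v_l^2/\min\{1,T_l(v)\}^\gamma\le K^2e_l .$$

Integrating (3) with respect to $\mu$, we obtain

$$c_0\,\eta^2\,4^{-j}\,2^{(s-2)j^2}\le K^2C'N/(1-\gamma).$$

The left side tends to infinity with $j$, a contradiction. Q.E.D.

**Corollary.** Let $Q$ be the operator of Theorem 2. Then:

(a) If $y$ has a Gaussian distribution whose covariance has rank at least 3, then almost surely $Q+y$ has no fixed point.

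(b) Let $y\notin R$. From every starting point, the algorithm of [1, Theorem 1], applied to $f_y$ with gradient directions, gives a bounded sequence with $\nabla f_y(x_k)\to0$ and with no cluster point in norm. The steepest descent and Curry sequences of [1, Theorems 2 and 3] also have no such cluster points.

(c) There is a nonzero functional on $H$, with bounded support and Lipschitz gradient, whose gradients generate a cone meeting each finite-dimensional subspace in a set of dimension at most 3. This cone is null for every nondegenerate Gaussian measure.

**Proof.** (a) Write $y=y'+y''$ with independent terms, where $y'$ has a density on a three-dimensional subspace $V$. For each value of $y''$, the set $R\cap(y''+V)$ has dimension at most 2, and so has no volume. Since $R$ is analytic it is universally measurable, and Fubini's theorem applies.

(b) The level sets of $f_y$ are bounded, $f_y$ is bounded below, and $\nabla f_y$ is Lipschitz. Thus [1, Theorem 1(a)] applies. For all three methods it is shown in [1] that a cluster point is a zero of $\nabla f_y$, and there is no such zero.

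(c) Take $\chi\circ f$, where $\chi$ is smooth, equals 1 up to $f(0)$, and vanishes beyond $f(0)+1$. Its gradients are multiples of points of $R$. The cone therefore meets a finite-dimensional subspace $E$ only in $0$ and in multiples of points of $R\cap E$. These form a set of dimension at most 3. Now argue as in (a), with $V$ of dimension four. Q.E.D.

**Remarks**

3. The points lying in no $Z_\epsilon$ are exactly the points of Fréchet differentiability of $g$. The argument that produced them used only that $g$ is convex and bounded on bounded sets. Hence every such functional on $H$ is Fréchet differentiable on a set of dimension 2 in some affine plane. For the $g$ belonging to Theorem 2, no finite-dimensional subspace contains a set of such points of larger dimension. This gives the exact dimension for the phenomenon of [8] within that class of functionals.

4. The two theorems settle the dimension, but not the measure at that dimension. We do not know whether, for every admissible $Q$, some affine plane meets $R$ in a set of positive area.

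## ACKNOWLEDGEMENT

The idea of attaching orthogonal directions to a dense set of points comes from [6] and [8]. The density of points satisfying a quadratic bound such as (1) is due to Fabian [12]. The trace argument in Lemma 2 is adapted from the analysis of adaptive gradient methods [13], where $\gamma=1/2$.
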